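# Sharp Bounds for Retrieval with Incremental Memory: Dimension-Free Influence Approximation and the Feedback Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kasai's theory of retrieval with incremental memory splits the effect of omitting one write into direct-deletion, regeneration, and query-change contributions. Its main theorem approximates this effect with error $O(T^{-1/(d+2)})$ at time $T$, for conditionally i.i.d. writes with $d$-dimensional keys. Under the same hypotheses we prove an error bound of order $\sqrt{e^A/T}$, where $A$ bounds the range of the attention scores. The constant is universal, and there is a matching lower bound. We then remove the statistical model at the cost of a factor $\sqrt{1+A}$, which is unavoidable in general. Finally, we show that all three contributions decay polynomially whenever a feedback gain is below one, however large $A$ is. The threshold cannot be raised, and we determine the worst-case decay exponent.

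## 1 Introduction

In a predictor with append-only memory, an entry matters in two ways. It is retrieved directly, and it alters the states from which later queries and entries are computed. Kasai [7] formalized this in the TRIM framework. His Theorem 4.4 approximates the influence of one write using denoised stored values, with error term

$$\delta_m=V\big(8e^A3^d+32K^4/\tau^2\big)^{1/2}m^{-1/(d+2)}.$$

Here $m$ is the memory length, $K$ and $V$ bound the keys and values, and $\tau$ is the temperature. The approximation assumes that the original key–value pairs are conditionally i.i.d. Decay of the query-change contribution is left for future work. This raises two questions: what is the true approximation error, and when does the influence itself vanish?

Our first result replaces $\delta_m$ by $12V\sqrt{e^A/m}$ under the same hypotheses (Theorem 4.1). With an extra factor of order $\sqrt{1+A}$, it covers writes that depend arbitrarily on the past. Theorem 4.2 gives matching lower bounds in both settings.

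Our second result concerns systems with Lipschitz feedback. If the query gain and the write gain sum to less than one, the influence of write $j$ at time $T$ is $O(j^{\alpha-1}T^{-\alpha})$, where $\alpha>0$ solves an explicit equation (Theorem 4.3). Neither the threshold nor the exponent can be improved (Theorem 4.4).

Square-root rates for uniform attention approximation are known for independent or randomly sampled tokens [2, 5], with larger dependence on the score range. Xiang [10] proves decay of prompt influence along a fixed continuation, whereas we treat a closed loop. Appendix A gives the comparisons and credits the methods used. The proofs are in Appendices B–E.

## 2 Model and assumptions

We use the model of [7]. Vector norms are Euclidean, matrix norms are Frobenius, and all maps are measurable. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

### 2.1 Causal memory model

A memory $M$ is a finite list of entries $(k_i,v_i,\beta_i)\in\mathbb R^d\times\mathbb R^p\times\mathbb R$. The score of entry $i$ at a query $u$ is $\beta_i-\|u-k_i\|^2/(2\tau)$. Let $a_i(u)$ be the exponential of this score, and put

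$$\pi_i(u)=\frac{a_i(u)}{\sum_l a_l(u)},\qquad R(u;M)=\sum_i\pi_i(u)v_i.$$

The empty memory returns $0$. Given inputs $z_t$, writer randomness $\zeta_t$, a state $h_1\in\mathbb R^p$, and empty $M_0$, the *original run* is

$$q_t=\phi(h_t),\qquad r_t=R(q_t;M_{t-1}),\qquad h_{t+1}=U_t(h_t,z_t,r_t).$$

The entry $(k_t,v_t,\beta_t)=W_t(h_{1:t+1},z_{1:t},M_{t-1},\zeta_{1:t})$ is then appended to form $M_t$. The following base conditions hold almost surely throughout the paper.

- **(B1)** $\|k_i\|\le K$ and $\|v_i\|\le V$.
- **(B2)** $|\beta_i-\beta_l|\le\kappa$ for all $i,l$.
- **(B3)** $\|\phi(h)\|\le K$ whenever $\|h\|\le H$.
- **(B4)** $\|h_t\|\le H$.

Set
$$\rho=K^2/\tau,\qquad A=2\rho+\kappa,\qquad w_m=\min\{1,e^A/m\}.$$

### 2.2 Statistical model and prediction task

Let $\theta$ be a latent random element. At time $T$, the readout predicts $y_T=f(\theta,z_T)$ under the loss $\ell(r)=\|r-y_T\|^2$. We assume that $L_*:=2(V+\|y_T\|_{L^2})$ is finite. The following conditions are used only where stated.

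- **(S1)** The inputs are i.i.d. given $\theta$.
- **(S2)** In the original run, $(k_i,v_i)$ is a fixed function of $z_i$.
- **(S3)** $\beta_i$ is $\sigma(\theta,k_{1:i})$-measurable.
- **(S4)** $\mathbb E\|y_1\|^2<\infty$.

### 2.3 Conditional-mean–residual decomposition

For an arbitrary system, define

$$\mathcal H_i=\sigma(\theta,k_{1:i},\beta_{1:i},v_{1:i-1}),\qquad g_i=\mathbb E[v_i\mid\mathcal H_i],\qquad \epsilon_i=v_i-g_i.$$

Using the weights of $M_m$, put $R_m^{\rm mean}(u)=\sum_{i\le m}\pi_i(u)g_i$ and $R_m^{\rm res}(u)=\sum_{i\le m}\pi_i(u)\epsilon_i$.

Under (S1)–(S3), conditional independence gives

$$g_i=\mathbb E[v_i\mid\theta,k_i]=\mathbb E[v_i\mid\theta,k_{1:m},v_{1:i-1}]\qquad(i\le m).\tag{1}$$

In that case the two aggregates are exactly those of [7]. Define

$$\eta_m=\begin{cases}12V\sqrt{w_m}&\text{if (S1)–(S3) are assumed},\\[2pt] 8V\sqrt{(1+A)w_m}&\text{otherwise.}\end{cases}$$

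**Lemma 2.1 (Dimension-free residual bound).** *For every $m\ge1$, each of*

$$S=\sup_{\|u\|\le K}\|R_m^{\rm res}(u)\|,\qquad S'=\frac1K\sup_{\|u\|\le K}\Big\|\sum_{i\le m}\pi_i(u)\epsilon_ik_i^\top\Big\|$$

*has $L^2$ norm at most $\eta_m$.*

The proof is in Appendix B. Weights of order $e^A/m$ can occur only at queries near the negative of the mean key. Under the statistical model we can condition on this point and localize around it.

## 3 Single-write causal comparisons

Fix $T\ge3$, $m=T-1$, and a label $j\le m$. The *regenerated run*, tagged R, skips the append at time $j$. It recomputes all later states, queries, keys, and values from the same inputs and writer randomness. Each surviving entry keeps its original bias.

The tag O denotes the original run. The *frozen memory* $M_s^{\rm F}$ is $M_s$ without entry $j$. Write $r_s^{X|Y}=R(q_s^X;M_{s-1}^Y)$. The signed influence decomposes as

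$$D_{j,T}:=\mathbb E[\ell(r_T^{\rm R})-\ell(r_T)]=C^{\rm qry}_{j,T}+C^{\rm del}_{j,T}+C^{\rm reg}_{j,T},\tag{2}$$

where the three terms are the expected loss increments along

$$r_T\ \longrightarrow\ r_T^{\rm R|O}\ \longrightarrow\ r_T^{\rm R|F}\ \longrightarrow\ r_T^{\rm R}.$$

Also put

$$\widetilde C^{\rm qry}_{j,T}=\mathbb E\big[\ell(R_m^{\rm mean}(q_T^{\rm R}))-\ell(R_m^{\rm mean}(q_T))\big],\qquad \mu_{j,T}=\mathbb E\|r_T^{\rm R}-r_T^{\rm R|F}\|.$$

As in [7, Theorem 4.4], we assume:

- **(R)** Almost surely, $\|q_T^{\rm R}\|\le K$ and every value in $M_m^{\rm R}$ has norm at most $V$.

We use three estimates from [7, Lemma 4.1 and Proposition 4.3(i)–(ii)], none of which needs the statistical model. For random vectors $x,x'$ of norm at most $V$,

$$|\mathbb E\ell(x)-\mathbb E\ell(x')|\le L_*\|x-x'\|_{L^2}.\tag{3}$$

Under (R),

$$|C^{\rm del}_{j,T}|\le2VL_*w_m,\qquad |C^{\rm reg}_{j,T}|\le L_*\sqrt{2V\mu_{j,T}}.\tag{4}$$

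## 4 Signed single-write influence and long-context characterization

### 4.1 Sharp finite-horizon bounds

**Theorem 4.1 (Dimension-free influence approximation).** *Assume (B1)–(B4) and (R), and put $c_\rho=\min\{2,6\rho\}$. Then:*

*(i)* $|C^{\rm qry}_{j,T}-\widetilde C^{\rm qry}_{j,T}|\le c_\rho L_*\eta_m$.

*(ii)* $|D_{j,T}-C^{\rm reg}_{j,T}-\widetilde C^{\rm qry}_{j,T}|\le L_*(2Vw_m+c_\rho\eta_m)$.

*(iii)* $|D_{j,T}-\widetilde C^{\rm qry}_{j,T}|\le L_*\big(2Vw_m+c_\rho\eta_m+\sqrt{2V\mu_{j,T}}\big)$.

*Consequently, let $T\to\infty$ with $V$ and $L_*$ bounded and $\eta_{T-1}\to0$. The label, the dimensions, and the system may all vary with $T$. Then*

$$D_{j,T}\to0\iff C^{\rm reg}_{j,T}+C^{\rm qry}_{j,T}\to0\iff C^{\rm reg}_{j,T}+\widetilde C^{\rm qry}_{j,T}\to0.$$

*If $\mu_{j,T}\to0$, these statements are also equivalent to $\widetilde C^{\rm qry}_{j,T}\to0$.*

The proof is in Appendix C.1. In [7], parts (ii) and (iii) require (S1)–(S4) and have $2\delta_m$ in place of $c_\rho\eta_m$. For a fixed system, $\eta_m=O(m^{-1/2})$ always holds, so the long-context equivalences need no statistical model.

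**Theorem 4.2 (Matching lower bounds).** *There is a universal $c>0$ with the following properties. Fix $K,V,H,\tau>0$, $\kappa,Y\ge0$, and $d,p\ge1$. All systems below satisfy (B1)–(B4) and (R), with $j=1$, $\|y_T\|=Y$, and $\mu_{1,T}=0$.*

*(i) For every $m\ge2$ and each of the three left-hand sides in Theorem 4.1, some system satisfying (S1)–(S4) makes that side at least*
$$cVL_*\min\{1,\rho\}\sqrt{w_m}.$$

*(ii) Suppose $\kappa=0$, $\rho\ge1$, and $d\ge\lfloor e^\rho\rfloor$. For every sufficiently large $m$, some system makes all three left-hand sides at least*
$$cVL_*\sqrt{(1+A)w_m}.$$

The proof is in Appendix C.2. Under the statistical model, Theorem 4.1(i) is therefore optimal up to a universal constant for all parameter values. Theorem 4.1(ii) is optimal whenever $\rho\ge\sqrt{w_m}$. In particular, for $\rho\ge1$ and fixed $V,L_*$, its worst-case error vanishes exactly when $\log m-A\to\infty$, in any dimension.

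### 4.2 Long-context decay and persistence

Influence need not decay without a restriction on feedback [7, Example 4.5]. Put $\Delta_s=\|h_s^{\rm R}-h_s\|$. We require the following almost surely for every $s>j$, with constants $L_H\in[0,1)$, $L_U>0$, and $L_Q,L_W,\Lambda\ge0$.

- **(F1)** $\|q_s^{\rm R}\|,\|k_s^{\rm R}\|\le K$ and $\|v_s^{\rm R}\|\le V$. Within each of $M_{s-1}$ and $M_{s-1}^{\rm R}$, the scores at $q_s^{\rm R}$ differ by at most $\Lambda$.
- **(F2)** $\Delta_{s+1}\le L_H\Delta_s+L_U\|r_s^{\rm R}-r_s\|$.
- **(F3)** $\|r_s^{\rm R|O}-r_s\|\le L_Q\Delta_s$.
- **(F4)** $\|v_s^{\rm R}-v_s\|+(4KV/\tau)\|k_s^{\rm R}-k_s\|\le L_W\Delta_{s+1}$.

Given the norm bounds in (F1), the choice $\Lambda=A$ is always valid. Condition (F2) holds for updates that contract the state and are Lipschitz in the readout. Condition (F3) holds with $L_Q=KV\operatorname{Lip}(\phi)/\tau$, by Appendix C.1. Condition (F4) holds for writers that are uniformly Lipschitz in the updated state and otherwise depend only on time, inputs, and writer randomness.

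Define the *query gain* and the *write gain* by

$$\gamma_Q=\frac{L_UL_Q}{1-L_H},\qquad \gamma_W=\frac{L_UL_W}{1-L_H}.$$

When $\gamma_Q+\gamma_W<1$, put $\Gamma=\gamma_W/(1-\gamma_Q)$. Let $\alpha=\alpha(\Gamma,\Lambda)\in(0,1]$ be the unique solution of

$$\alpha\big(1+(e^\Lambda-1)\Gamma^{1/\alpha}\big)=1-\Gamma.\tag{5}$$

The solution exists and is unique because the left side increases strictly from $0$ to at least $1$.

**Theorem 4.3 (Decay below the feedback threshold).** *Assume (B1)–(B4), (F1)–(F4), and $\gamma_Q+\gamma_W<1$.*

*(i) There is a constant $C$, depending only on $L_H,\gamma_Q,\gamma_W,\Lambda$, such that*

$$|D_{j,T}|\le|C^{\rm qry}_{j,T}|+|C^{\rm del}_{j,T}|+|C^{\rm reg}_{j,T}|\le\frac{CVL_*}{j}\Big(\frac jT\Big)^{\alpha}.$$

*(ii) Assume also (S1)–(S2), and that $\beta_i=b(k_i)$ for a fixed function $b$ of oscillation at most $\kappa$. Then $\alpha$ may be replaced by any $\alpha'\in(0,1-\Gamma)$. The constant may then also depend on $\alpha',\rho,\kappa,d$.*

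The proof is in Appendix D.1. Bounding each weight separately by $e^A/(T-2)$, as in [7, Corollary 4.6], would lead to the requirement $e^A\Gamma<1$. We also use that the weights sum to one. The score range then affects the exponent but not the threshold. Equation (5) gives $\alpha(\Gamma,0)=1-\Gamma$. For fixed $\Gamma\in(0,1)$, it gives $\alpha\sim\log(1/\Gamma)/\Lambda$ as $\Lambda\to\infty$.

**Theorem 4.4 (Optimality of the exponent and threshold).** *There are fixed systems satisfying (B1)–(B4) and (F1)–(F4) for $j=1$, with constant targets, that have the following properties.*

*(i) Given $\Gamma\in(0,1)$, $\Lambda\ge0$, and $\alpha'>\alpha(\Gamma,\Lambda)$, one has $(\gamma_Q,\gamma_W)=(0,\Gamma)$ and $\inf_{T\ge3}T^{\alpha'}|D_{1,T}|>0$. When $\Lambda=0$, the system also satisfies the hypotheses of Theorem 4.3(ii).*

*(ii) One has $(\gamma_Q,\gamma_W)=(0,1)$ and $D_{1,T}=C^{\rm reg}_{1,T}=-1$ for all $T\ge3$.*

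*(iii) Given $\gamma>1$, one has $(\gamma_Q,\gamma_W)=(\gamma,0)$, and both $D_{1,T}$ and $C^{\rm qry}_{1,T}$ have positive lower limits.*

The proof is in Appendix D.2. Part (iii) shows that query changes alone can preserve influence forever, even when no later write changes.

## 5 Predictive gains of whole and regenerated memory

Fix a reference prediction $r_{\rm ref}$. Let $G_T^{\rm O}$, $\widetilde G_T^{\rm O}$, and $G_{j,T}^{\rm R}$ denote $\mathbb E\ell(r_{\rm ref})-\mathbb E\ell(x)$ for $x=r_T$, $R_m^{\rm mean}(q_T)$, and $r_T^{\rm R}$, respectively.

**Corollary 5.1 (Gain approximation).** *Under the hypotheses of Theorem 4.1,*

$$|G_T^{\rm O}-\widetilde G_T^{\rm O}|\le L_*\eta_m,$$

$$\big|G_{j,T}^{\rm R}-(\widetilde G_T^{\rm O}-\widetilde C^{\rm qry}_{j,T})\big|\le L_*\big(\eta_m+2Vw_m+\sqrt{2V\mu_{j,T}}\big).$$

*Under (S1)–(S4) with $\rho\ge1$, the first bound is optimal up to a universal constant.*

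This strengthens Theorems 5.1 and 5.2 of [7]. The proof is in Appendix E.

## 6 Conclusions and future directions

The conditional-mean approximation of write influence has a dimension-free square-root rate, with or without independent writes. Below unit feedback gain, the influence itself decays, with worst-case exponent given by (5).

Some cases remain open. The necessity of the factor $\sqrt{1+A}$ is proved only in high dimension. The dimension in Theorem 4.4(i) depends on $\alpha'$, so a prescribed dimension may allow faster decay. We do not settle the boundary case $(\gamma_Q,\gamma_W)=(1,0)$. We also make no claim that trained architectures satisfy (F1)–(F4).

## A Related work and positioning

**Write omission.** The model, the intervention, and (2)–(4) are due to Kasai [7]. The score interpolation in Appendix D.1 adapts the proof of his Corollary 4.6. Theorem 4.4(ii) is a Lipschitz counterpart of his Example 4.5.

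**Uniform approximation of attention.** Bohbot et al. [2] prove a uniform $m^{-1/2}$ rate for i.i.d. sub-Gaussian tokens. Their prefactor is exponential in the dimension and in the squared query radius.

Cohen [5, Theorem 3.7] gives a dimension-free subsampling error $O(e^r/\sqrt m)$, where $r$ is the query radius times the centered key radius. In our normalization $r$ can approach $2\rho$. With zero biases, that estimate has order $e^A/\sqrt m$, against $e^{A/2}/\sqrt m$ in Lemma 2.1.

These results compare sampled attention with full or population attention, rather than with a conditional-mean aggregate. They do not cover adaptively generated writes. Our bound on the softmax denominator refines the centering and Jensen step used for attention coresets [5, 9].

**Variational concentration.** Combining Gaussian perturbations with the variational formula for relative entropy is an established method [3, 11], including for martingales [4]. The supermartingale we use is due to Bercu and Touati [1]. The additional ingredient here is a perturbation whose first and second moments both reproduce the same Gaussian kernel.

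**Decay of perturbations.** Xiang [10] obtains $O((\log T)^{L-1}/T)$ decay of prompt influence in a depth-$L$ transformer along a shared continuation. There a perturbation is relayed a bounded number of times, whereas here it can circulate indefinitely. Lepsveridze and Mossel [8] determine when undamped averages of all earlier terms converge, given envelopes on the weights. Our recursion is a damped and forced relative of theirs.

## B Dimension-free residual bound (Section 2.3)

### B.1 A weighted martingale inequality

**Lemma B.1.** *Let $(\mathcal F_i)_{i=1}^{m+1}$ be a filtration, and let $k_i,\beta_i$ be $\mathcal F_i$-measurable. Let $\epsilon_i\in\mathbb R^n$ be $\mathcal F_{i+1}$-measurable, with*

$$\mathbb E[\epsilon_i\mid\mathcal F_i]=0,\qquad\|\epsilon_i\|\le2,\qquad\mathbb E[\|\epsilon_i\|^2\mid\mathcal F_i]\le1.$$

*Let $u_0\in\mathbb R^d$ and $\lambda_0>0$ be $\mathcal F_1$-measurable. There is a random variable $\xi\ge0$ with $\mathbb E\xi^2\le1$ such that, almost surely, for all $u\in\mathbb R^d$ and $\lambda>0$,*

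$$\lambda\Big\|\sum_i a_i(u)\epsilon_i\Big\|\le7\lambda^2\sum_ie^{\beta_i}a_i(u)+\frac{4\|u-u_0\|^2}{\tau}+\Big|\log\frac\lambda{\lambda_0}\Big|+1+\xi.$$

*Proof.* Translate and rescale the keys so that $u_0=0$ and $\tau=1$.

*Step 1: an exponential moment.* For $(x,t,y)\in\mathbb R^d\times\mathbb R\times\mathbb R^n$, set

$$f_i=\lambda_0\exp\big(\beta_i+\langle x,k_i\rangle-\tfrac34\|k_i\|^2+t\big),\qquad \Sigma_i=\mathbb E[\epsilon_i\epsilon_i^\top\mid\mathcal F_i],$$

$$F(x,t,y)=\sum_i\Big(f_i\langle y,\epsilon_i\rangle-\tfrac12f_i^2\big(\langle y,\epsilon_i\rangle^2+\langle y,\Sigma_iy\rangle\big)\Big).$$

The inequality $e^{z-z^2/2}\le1+z+z^2/2$ and successive conditioning give $\mathbb Ee^{F(x,t,y)}\le1$.

Let $P$ be the product of $N(0,I_d/2)$, the law with density $e^{-|t|}/2$, and $N(0,I_n)$. Put $\xi=(\log\int e^F\,dP)_+$. Since $z_+^2\le e^z$, Tonelli's theorem gives $\mathbb E\xi^2\le1$. By the variational formula for relative entropy, pathwise,

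$$\mathbb E_QF\le\mathrm{KL}(Q\|P)+\xi\tag{6}$$

for every law $Q$ under which $F$ is integrable.

*Step 2: the perturbation.* Fix $u$, $\lambda$, and a unit vector $\mathbf e\in\mathbb R^n$. Take independent $G\sim N(0,I_d/2)$, $G'\sim N(0,I_n)$, and $J$ uniform on $(0,2)$. Let $Q$ be the law of

$$x=\tfrac32u+G,\qquad t=-\langle G,u\rangle-\tfrac34\|u\|^2+\log\frac{\lambda J}{\lambda_0},\qquad y=\mathbf e+G'.$$

Under $Q$,
$$f_i=\lambda J\exp\big(\beta_i+\langle G,k_i-u\rangle-\tfrac34\|k_i-u\|^2\big).$$
Since $\mathbb Ee^{\langle G,v\rangle}=e^{\|v\|^2/4}$, we obtain

$$\mathbb E_Qf_i=\lambda a_i(u),\qquad\mathbb E_Qf_i^2=\tfrac43\lambda^2e^{\beta_i}a_i(u).$$

Moreover, $y$ is independent of $f_i$ under $Q$, and
$$\mathbb E_Q[\langle y,\epsilon_i\rangle^2+\langle y,\Sigma_iy\rangle]\le2\|\epsilon_i\|^2+2\operatorname{tr}\Sigma_i\le10.$$
Therefore

$$\mathbb E_QF\ge\lambda\Big\langle\mathbf e,\sum_ia_i(u)\epsilon_i\Big\rangle-7\lambda^2\sum_ie^{\beta_i}a_i(u).$$

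*Step 3: the relative entropy.* Given $x$, the variable $t$ is a translate of $\log J$, whose differential entropy is $1$. The chain rule gives

$$\mathrm{KL}(Q\|P)=\tfrac94\|u\|^2+\tfrac12+\big(\log2-1+\mathbb E_Q|t|\big).$$

We have $\mathbb E|\log J|=\log2$ and $\mathbb E|\langle G,u\rangle|=\|u\|/\sqrt\pi\le\|u\|^2+1/(4\pi)$. Since $2\log2-\frac12+\frac1{4\pi}<1$, it follows that

$$\mathrm{KL}(Q\|P)\le4\|u\|^2+|\log(\lambda/\lambda_0)|+1.$$

Substitute into (6) and maximize over $\mathbf e$. ∎

### B.2 Proof of Lemma 2.1

Scale so that $V=1$. Since $S,S'\le2$, we may assume $w_m=e^A/m$. Let $\beta^*=\max_{i\le m}\beta_i$ and $\bar k=m^{-1}\sum_ik_i$. For $\|u\|\le K$,

$$\frac1m\sum_i\|u-k_i\|^2\le2\|u\|^2+K^2+\|\bar k\|^2-\|u+\bar k\|^2\le4K^2-\|u+\bar k\|^2.$$

Put $z(u)=\|u+\bar k\|^2/(2\tau)$. Jensen's inequality and (B2) give

$$\frac{e^{\beta^*}}{\sum_ia_i(u)}\le w_me^{-z(u)}.$$

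Apply Lemma B.1 with $\lambda=te^{-\beta^*}$, where $t>0$ is deterministic. Dividing by $\lambda\sum_ia_i(u)$ yields

$$\|R_m^{\rm res}(u)\|\le7t+\frac{w_m}{t}e^{-z(u)}\Big(\frac{4\|u-u_0\|^2}{\tau}+\Big|\log\frac\lambda{\lambda_0}\Big|+1+\xi\Big).\tag{7}$$

*Arbitrary writes.* Take $\mathcal F_i=\mathcal H_i$, $u_0=0$, and $\lambda_0=te^{-\beta_1}$. The moment hypotheses hold because $\epsilon_i$ is a conditionally centered vector from the unit ball. The bracket in (7) is at most $2A+1+\xi$. Hence
$$\|S\|_{L^2}\le7t+2(1+A)w_m/t.$$
Choosing $t=\frac12\sqrt{(1+A)w_m}$ gives the claim.

*Under (S1)–(S3).* By (1), we may take $\mathcal F_i=\sigma(\theta,k_{1:m},v_{1:i-1})$. Both $\bar k$ and $\beta^*$ are then $\mathcal F_1$-measurable. Choose $u_0=-\bar k$ and $\lambda_0=\lambda$. Since $e^{-z}(8z+1)\le4$ for $z\ge0$, we get
$$\|S\|_{L^2}\le7t+5w_m/t.$$
Choosing $t=\sqrt{w_m}$ gives the claim.

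In both cases, the matrices $\epsilon_ik_i^\top/K$ satisfy the same hypotheses as $\epsilon_i$. This proves the bound on $S'$. ∎

## C Finite-horizon bounds (Section 4.1)

### C.1 Proof of Theorem 4.1

Put $L=2(V+\|y_T\|)$, so that $\|L\|_{L^2}\le L_*$. Define

$$\mathcal E(u)=\ell(R(u;M_m))-\ell(R_m^{\rm mean}(u))=\big\langle R_m^{\rm res}(u),\,R(u;M_m)+R_m^{\rm mean}(u)-2y_T\big\rangle.$$

The left side of (i) equals $|\mathbb E[\mathcal E(q_T^{\rm R})-\mathcal E(q_T)]|$. On the query ball, $|\mathcal E|\le LS$. Lemma 2.1 and Cauchy–Schwarz give the bound $2L_*\eta_m$.

For the other bound, let $\mathbf e$ be a unit vector and put $\hat k(u)=\sum_i\pi_i(u)k_i$. Then

$$\partial_{\mathbf e}\pi_i(u)=\pi_i(u)\langle k_i-\hat k(u),\mathbf e\rangle/\tau.$$

The variance of $\langle k_i,\mathbf e\rangle$ under $\pi(u)$ is at most $K^2$. Hence $\sum_i|\partial_{\mathbf e}\pi_i|\le K/\tau$, and both $R(\cdot;M_m)$ and $R_m^{\rm mean}$ are $(KV/\tau)$-Lipschitz. The same formula gives $\|\partial_{\mathbf e}R_m^{\rm res}\|\le K(S+S')/\tau$ on the ball. Thus

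$$|\partial_{\mathbf e}\mathcal E|\le\frac K\tau\big((S+S')L+2VS\big)\le\frac K\tau(2S+S')L.$$

The segment joining the two queries lies in the ball and has length at most $2K$. Integrating along it and taking expectations gives $6\rho L_*\eta_m$. This proves (i).

Parts (ii) and (iii) follow from (i), (2), and (4). Since $Vw_m\le\eta_m$, consecutive quantities in the stated equivalences differ by $o(1)$. ∎

### C.2 Proof of Theorem 4.2

**Common construction.** The latent variable is constant and the input alphabet is finite. Values lie on the first coordinate axis, so we treat them as scalars. They lie in $[V/2,V]$ and satisfy $g_i=3V/4$. The target is $-Y$, and the writer depends only on the inputs. Hence

$$\mu_{1,T}=C^{\rm reg}_{1,T}=\widetilde C^{\rm qry}_{1,T}=0.$$

Writing $N(u)=R_m^{\rm res}(u)$, we also have

$$\ell(R(u;M_m))=(B+N(u))^2,\qquad B=\tfrac34V+Y\ge\tfrac38L_*.\tag{8}$$

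The state records all inputs so far and, from time $3$ on, whether $r_2=0$. There are countably many such records, so they can be coded by distinct points of the state ball. Define the update and query maps to be zero off this countable set. They are then measurable.

For $j=1$ we have $r_2=v_1\ne0$ and $r_2^{\rm R}=0$. We can therefore prescribe $q_T$ and $q_T^{\rm R}$ as any two functions of $z_{1:m}$ with values in the query ball. All other queries are zero. Below, $c$ denotes a positive universal constant that may change between occurrences.

**Part (i).** Put

$$\rho'=\min\{\rho,\tfrac12\log m\},\qquad\kappa'=\min\{\kappa,\log m-2\rho'\},\qquad E_0=e^{2\rho'+\kappa'}=mw_m.$$

Then $\rho'\ge\frac13\min\{1,\rho\}$. Let $u_\pm=\pm\sqrt{\tau\rho'}\,\mathbf e_1$ and $n=\max\{1,\lfloor m/(2E_0)\rfloor\}$. We have

$$m/(4E_0)\le n\le\min\{m/E_0,\ m/2\}.$$

Independently for each $i$, the key and bias are $(u_+,\kappa')$ with probability $n/m$, and $(u_-,0)$ otherwise. The value is $(3+\sigma_i)V/4$, where $\sigma_i$ is an independent uniform sign. Taking $z_i=(k_i,\sigma_i)$ gives (S1)–(S4).

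Let $q_T^{\rm R}$ maximize $N$ over $\{u_+,u_-\}$, and let $q_T$ minimize it. Reversing all signs shows that $\mathbb EN(q_T^{\rm R})^2=\mathbb EN(q_T)^2$. By (8),

$$C^{\rm qry}_{1,T}=2B\,\mathbb E|N(u_+)-N(u_-)|.\tag{9}$$

Let $n_+$ count the keys equal to $u_+$. A binomial variable with integer mean has that mean as a median [6], so $\mathbb P(n_+\le n)\ge1/2$. Also $\mathbb P(n_+<n/8)\le1/e$. For $n\le8$ this probability is $(1-n/m)^m$, and for $n>8$ the bound follows from Chebyshev's inequality. The event $n/8\le n_+\le n$ therefore has probability at least $1/8$.

On this event, $o=n_+E_0/(m-n_+)$ lies in $[1/32,2]$. The total weight of the keys equal to $u_+$ has odds $o$ at query $u_+$, and odds $oe^{-4\rho'}$ at query $u_-$. The difference $P$ between these two total weights satisfies

$$P\ge(1-e^{-4\rho'})\frac{o}{(1+o)^2}\ge c\min\{1,\rho\}.$$

Let $\bar\sigma_\pm$ be the mean signs of the two groups. Then
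$$N(u_+)-N(u_-)=\tfrac V4P(\bar\sigma_+-\bar\sigma_-).$$
Conditionally on the keys, Jensen's and Khintchine's inequalities give

$$\mathbb E|\bar\sigma_+-\bar\sigma_-|\ge\mathbb E|\bar\sigma_+|\ge(3n_+)^{-1/2}\ge\sqrt{w_m/3}.$$

Together with (9), this proves the lower bound for Theorem 4.1(i).

Now form a second system in which both runs use the maximizing query. The regenerated prediction is unchanged, so the two values of $D_{1,T}$ differ by exactly (9). One of them has magnitude at least half of (9). In both systems, the other two left-hand sides equal $|D_{1,T}|$. This proves (i).

**Part (ii).** Let $d_0=\lfloor e^\rho\rfloor$ and $n=\lceil me^{-2\rho}\rceil$. Then $\log d_0\ge\rho/2$, and $d_0n\le m$ for large $m$. The inputs are independent uniform signs $\sigma_i$, and all biases are zero.

The first $d_0n$ writes form $d_0$ consecutive blocks of size $n$. Block $l$ has key $K\mathbf e_l$ and values $(3+\sigma_i)V/4$. Let $Z_l$ be its sum of signs, and let $l^*$ be the first index maximizing $Z_l$. Every later write has key $-K\mathbf e_{l^*}$ and value $3V/4$. Thus $g_i=3V/4$ throughout.

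Choose $q_T^{\rm R}=K\mathbf e_{l^*}$ and $q_T=-K\mathbf e_{l^*}$. Both softmax denominators are deterministic. At $q_T^{\rm R}$, the denominator is

$$n+(d_0-1)ne^{-\rho}+(m-d_0n)e^{-2\rho}\le3n.$$

Since $\mathbb E\sum_lZ_l=0$,

$$\mathbb EN(q_T^{\rm R})\ge\frac{V(1-e^{-\rho})}{12n}\,\mathbb EZ_{l^*}.$$

Similarly, $\mathbb EN(q_T)$ is a positive multiple of $(e^{-2\rho}-e^{-\rho})\mathbb EZ_{l^*}$, so it is nonpositive.

By the central limit theorem and uniform integrability, $\mathbb EZ_{l^*}/\sqrt n$ converges to the expected maximum of $d_0$ independent standard Gaussians. This limit is at least $c\sqrt{\log d_0}$. Hence, for large $m$,
$$\mathbb EN(q_T^{\rm R})\ge cV\sqrt{\rho/n}\ge cV\sqrt{(1+A)w_m}.$$
Equation (8) and Lemma 2.1 now give

$$C^{\rm qry}_{1,T}\ge cVL_*\sqrt{(1+A)w_m}-\eta_m^2.$$

For fixed $\rho$, both $\eta_m^2$ and $|C^{\rm del}_{1,T}|$ are $O(VL_*/m)$. They are absorbed for large $m$, which proves all three lower bounds. ∎

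## D Long-context decay and persistence (Section 4.2)

Put $E=e^\Lambda$ and $\psi(z)=z+(E-1)z_+$. For $\Gamma,t\in(0,1)$, splitting the integral at $x=\Gamma^{1/t}$ gives

$$\Psi(t):=\int_0^1\psi(\Gamma x^{-t}-1)\,dx=\frac{t\big(1+(E-1)\Gamma^{1/t}\big)-(1-\Gamma)}{1-t}.\tag{10}$$

Thus $\Psi(\alpha)=0$, and $\Psi(t)>0$ for $\alpha<t<1$.

### D.1 Proof of Theorem 4.3

*Step 1: a scalar recursion.* Set $x_s=(1-L_H)\Delta_{s+1}/L_U$. The states agree through time $j+1$, so $x_s=0$ for $s\le j$. By (F2),

$$x_s\le L_Hx_{s-1}+(1-L_H)\|r_s^{\rm R}-r_s\|.$$

In particular, $x_s\le2V$. We claim that, for $s>j$,

$$\begin{gathered}\|r_s^{\rm R|O}-r_s\|\le\gamma_Qx_{s-1},\qquad\|r_s^{\rm R|F}-r_s^{\rm R|O}\|\le\frac{4VE}s,\\ \|r_s^{\rm R}-r_s^{\rm R|F}\|\le\gamma_W\sum_i\omega_{s,i}x_i.\end{gathered}\tag{11}$$

Here $\omega_s$ is a probability vector on $\{i<s:i\ne j\}$ whose entries have pairwise ratios at most $E$. The sum is empty when $s=2$.

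The first bound is (F3). For the second, deleting entry $j$ changes the readout by at most $2V$ times its weight. That weight is at most $E/(s-1)$.

For the third, interpolate scores and values linearly between the frozen and regenerated memories at $q_s^{\rm R}$. Let $\omega(t)$, $v_i(t)$, and $r(t)$ be the resulting weights, values, and readout. The score range stays at most $\Lambda$. The total change $d_i$ in score $i$ satisfies $|d_i|\le2K\|k_i^{\rm R}-k_i\|/\tau$, and

$$r'(t)=\sum_i\omega_i(t)\big[v_i^{\rm R}-v_i+d_i(v_i(t)-r(t))\big].$$

By (F4), the bracket has norm at most $\gamma_Wx_i$. Taking $\omega_s=\int_0^1\omega(t)\,dt$ proves (11).

With $\nu=(1-L_H)(1-\gamma_Q)$ and $F_0=4VE/(1-\gamma_Q)$, we obtain

$$x_s\le(1-\nu)x_{s-1}+\nu\Big(\Gamma\sum_i\omega_{s,i}x_i+\frac{F_0}s\Big).\tag{12}$$

If $\Gamma=0$, iterate (12) and use $1/(s-n)\le(n+1)/s$ for $0\le n<s$. This gives $x_s\le F_0/(\nu s)$, and both parts follow from (11) and (3). Assume from now on that $\Gamma>0$.

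*Step 2: part (i).* Define

$$s_0=\Big(\frac{16E}{\nu\Gamma}\Big)^{1/\alpha},\qquad B=\max\Big\{2Vs_0,\frac{4EF_0}\Gamma\Big\},\qquad X_s=Bj^{\alpha-1}s^{-\alpha}.$$

We prove $x_s\le X_s$ by induction. This is immediate for $s\le j$. For $j<s<s_0$, we have $X_s\ge B/s\ge2V$.

Now let $s>j$ and $s\ge s_0$. Put $t_i=\Gamma(s/i)^\alpha\mathbf 1\{i>j\}-1$. The entries of $\omega_s$ lie between $\omega_{\min}$ and $E\omega_{\min}$, where $\omega_{\min}\ge1/(Es)$. The induction hypothesis therefore gives

$$\frac\Gamma{X_s}\sum_i\omega_{s,i}x_i-1\le\omega_{\min}\sum_{i<s,\ i\ne j}\psi(t_i).$$

We have $\psi(t_j),\psi(t_s)\ge-1$, and $\psi$ has slope at least one. Hence

$$\begin{aligned}\sum_{i<s,\ i\ne j}\psi(t_i)&\le2+\sum_{i=1}^s\psi\big(\Gamma(s/i)^\alpha-1\big)-\Gamma\sum_{i\le j}(s/i)^\alpha\\&\le2+s\Psi(\alpha)-\Gamma j^{1-\alpha}s^\alpha\\&\le-\tfrac12\Gamma j^{1-\alpha}s^\alpha.\end{aligned}$$

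The second line uses that the integrand in (10) is decreasing. The third uses $\Psi(\alpha)=0$ and $\Gamma s^\alpha\ge16$. It follows that

$$\Gamma\sum_i\omega_{s,i}x_i\le X_s-\frac{B\Gamma}{2Es}.$$

The choices of $s_0$ and $B$ also give

$$X_{s-1}-X_s\le4Bs^{-1-\alpha}\le\frac{\nu B\Gamma}{4Es},\qquad\frac{F_0}s\le\frac{B\Gamma}{4Es}.$$

Substituting these three estimates into (12) yields $x_s\le X_s$.

Since $\omega_{T,i}\le3E/T$, we have $\sum_i\omega_{T,i}X_i\le3EX_T/(1-\alpha)$. Also $X_{T-1}\le2X_T$ and $1/T\le j^{\alpha-1}T^{-\alpha}$. Thus each difference in (11) at time $T$ is at most $CVj^{\alpha-1}T^{-\alpha}$. Inequality (3) proves (i).

*Step 3: equidistribution of weights over time.* Assume the hypotheses of (ii), and set $\omega_{s,j}=0$. Fix $\delta>0$. We show that there is a random time $s_1\ge3$, with second moment bounded independently of $j$, such that

$$\sum_{i\le t}\omega_{s,i}\le\frac ts+\delta\qquad(s\ge s_1,\ s>j,\ 1\le t<s).\tag{13}$$

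First compare $\omega_s$ with the weights of $M_{s-1}$ at $q_s^{\rm R}$. Deletion changes these weights by at most $2E/(s-1)$ in $\ell_1$. Along the interpolation,

$$\|\omega'(t)\|_1\le2\sum_i\omega_i(t)|d_i|\le\frac{E\gamma_W}{V(s-2)}\sum_{i<s}x_i=O(s^{-\alpha}),$$

by (F4) and Step 2. The constant is deterministic and independent of $j$. It therefore suffices to prove (13), with $\delta/2$, for the original weights, uniformly over the query ball.

Shift $b$ so that its supremum is zero. Given $\theta$, the functions $a_i$ are i.i.d. On the ball they take values in $[e^{-A},1]$ and are $(2K/\tau)$-Lipschitz. For each $\delta'>0$, Hoeffding's inequality on a fixed finite net gives

$$\mathbb P\Big(\max_{t<s}\sup_{\|u\|\le K}\Big|\sum_{i\le t}\big(a_i(u)-\mathbb E[a_1(u)\mid\theta]\big)\Big|>\delta's\Big)\le Cse^{-cs}.$$

The last time this event occurs therefore has an exponential tail. Take $\delta'$ sufficiently small relative to $\delta e^{-A}$. Dividing the partial sum at $t$ by that at $s-1$ gives the required inequality for all larger $s$ beyond a deterministic threshold. This proves (13).

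*Step 4: part (ii).* Use (13), the bound $\omega_{s,i}\le3E/s$, and the layer-cake formula. For $s\ge s_1$ and $s>j$,

$$\sum_i\omega_{s,i}(s/i)^{\alpha'}\le\int_0^\infty\min\{1,\ y^{-1/\alpha'}+\delta,\ 3Ey^{-1/\alpha'}\}\,dy.$$

By dominated convergence, the integral tends to $1/(1-\alpha')$ as $\delta\to0$. Since $\Gamma<1-\alpha'$, we can fix $\delta,\vartheta>0$ so that $\Gamma$ times the integral is at most $1-2\vartheta$.

Enlarge $s_1$ to at least $2/(\nu\vartheta)$, and redefine

$$B=\max\{2Vs_1,F_0/\vartheta\},\qquad X_s=Bj^{\alpha'-1}s^{-\alpha'}.$$

As before, $x_s\le X_s$ for $s<s_1$. For later $s>j$, we have $X_{s-1}-X_s\le2X_s/s\le\nu\vartheta X_s$ and $F_0/s\le\vartheta X_s$. Induction in (12) gives

$$x_s\le X_s+\nu\vartheta X_s+\nu(F_0/s-2\vartheta X_s)\le X_s.$$

Since $\|B\|_{L^2}\le CV$, the last paragraph of Step 2 applies with $\alpha'$ in place of $\alpha$. ∎

### D.2 Proof of Theorem 4.4

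All three systems have constant inputs and zero biases.

**Part (i).** We may assume $\alpha'<1$. For a function $\chi$ with values in $[0,\Lambda]$, put

$$I(\chi)=\int_0^1e^{\chi(\log(1/x))}(\Gamma x^{-\alpha'}-1)\,dx.$$

The step function $\chi_0(y)=\Lambda\mathbf 1\{\Gamma e^{\alpha'y}>1\}$ has $I(\chi_0)=\Psi(\alpha')>0$. Restrict it to a long interval $[0,P)$, extend periodically, and take a Fejér mean of high order. Fejér means preserve the range $[0,\Lambda]$ and converge at continuity points. By dominated convergence, we obtain a trigonometric polynomial $\chi$ with values in $[0,\Lambda]$ and $I(\chi)>0$.

Let $k_i$ list the pairs $(\cos(\lambda\log i),\sin(\lambda\log i))$ over the frequencies $\lambda$ of $\chi$, including zero. These keys have constant norm. The addition formulas give a bounded sequence $(u_s)$ with

$$\langle u_s,k_i\rangle=\chi(\log(s/i)).$$

Take $\tau=V=1$, and choose $K$ to bound all $u_s$ and $k_i$. The weights at $u_s$ are then proportional to $e^{\chi(\log(s/i))}$.

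Use the state space $\mathbb R^{1+d}$, with $h_1=(1,u_1)$, $U_1\equiv(1,u_2)$, and

$$U_s(h,z,r)=((r)_1,u_{s+1})\qquad(s\ge2).$$

The query map takes the last $d$ coordinates and projects them onto the query ball. At time $s$, the writer emits key $k_s$ and value $(1-\Gamma+\Gamma(h_{s+1})_1)\mathbf e_1$. The target is zero. Both runs have query $u_s$ at time $s$. Conditions (F1)–(F4) hold with $L_H=L_Q=0$, $L_U=1$, and $L_W=\Gamma$.

In the original run, every value equals $\mathbf e_1$. In the regenerated run, put $x_s=1-(r_s^{\rm R})_1$. Then $x_2=1$, and for $s\ge3$,

$$x_s=\Gamma\sum_{i=2}^{s-1}\omega_{s,i}x_i,\qquad\omega_{s,i}\propto e^{\chi(\log(s/i))}.\tag{14}$$

Thus $0<x_s\le1$.

The integrand of $I(\chi)$ is continuous on $(0,1]$ and is $O(x^{-\alpha'})$. Its Riemann sums therefore converge to $I(\chi)>0$. Consequently, for all sufficiently large $s$,

$$\Gamma\sum_{i=2}^{s-1}\omega_{s,i}\,i^{-\alpha'}\ge s^{-\alpha'}.$$

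Choose $c>0$ so that $x_s\ge cs^{-\alpha'}$ at the finitely many earlier times $s\ge2$. Induction in (14) extends this to all $s\ge2$. Finally,

$$|D_{1,T}|=1-(1-x_T)^2\ge x_T\ge cT^{-\alpha'}.$$

When $\Lambda=0$, take $\chi=0$. All original entries are then identical, so the hypotheses of Theorem 4.3(ii) hold.

**Part (ii).** Use the same construction with $\chi=0$ and $\Gamma=1$. Then $x_s=1$ for every $s\ge2$. For $T\ge3$, we have $r_T^{\rm R}=0$ and $r_T=r_T^{\rm R|O}=r_T^{\rm R|F}=\mathbf e_1$. Hence $D_{1,T}=C^{\rm reg}_{1,T}=-1$.

**Part (iii).** Take $p=d=K=V=H=1$, $\tau=1/\gamma$, $h_1=0$, $\phi(h)=h$, and $U_s(h,z,r)=r$. Write $k_s=v_s=(-1)^{s-1}$, and let the target be $1$. Conditions (F1)–(F4) hold with $\Lambda=A$, $L_H=L_W=0$, $L_U=1$, and $L_Q=\gamma$.

A memory with $n_+$ positive and $n_-$ negative entries has readout

$$\frac{n_+e^{\gamma u}-n_-e^{-\gamma u}}{n_+e^{\gamma u}+n_-e^{-\gamma u}}.$$

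In the original run, $n_+\ge n_-$, so the readout is at least $\tanh(\gamma u)$. After omitting the first write, $n_+\le n_-$, so it is at most $\tanh(\gamma u)$.

Since $\gamma>1$, the equation $x=\tanh(\gamma x)$ has a solution $x_*\in(0,1)$. Starting from $r_2=1$ and $r_3^{\rm R}=-1$, induction gives $r_T\ge x_*$ and $r_T^{\rm R}\le-x_*$ for $T\ge3$. Therefore

$$D_{1,T}\ge(1+x_*)^2-(1-x_*)^2=4x_*.$$

Here $C^{\rm reg}_{1,T}=0$, and $C^{\rm del}_{1,T}\to0$ by (4). Hence $\liminf_TC^{\rm qry}_{1,T}\ge4x_*$. ∎

## E Predictive gains (Section 5)

*Proof of Corollary 5.1.* The first bound follows from (3) and Lemma 2.1 at $q_T$. For the second, the definitions give

$$G_{j,T}^{\rm R}-(\widetilde G_T^{\rm O}-\widetilde C^{\rm qry}_{j,T})=\mathbb E\big[\ell(R_m^{\rm mean}(q_T^{\rm R}))-\ell(r_T^{\rm R|O})\big]-C^{\rm del}_{j,T}-C^{\rm reg}_{j,T}.$$

Bound the expectation by (3) and Lemma 2.1, and the other two terms by (4).

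For optimality, consider the two systems in the proof of Theorem 4.2(i). They have the same $\widetilde G_T^{\rm O}$, and their values of $G_T^{\rm O}$ differ by (9). When $\rho\ge1$, one of them therefore has approximation error at least $cVL_*\sqrt{w_m}$. ∎
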